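# The Price of Boosting without the Exponential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost's training error decays exponentially in the number $T$ of rounds. We ask whether this rate survives when the weights are computed without the exponential, for instance with the integer arithmetic of Nock & Williamson (2019). We consider boosters that output a linear combination and face a worst-case weak learner with values in $[-1,1]$ and edge $\gamma<1/4$. Only the form of the weights is restricted.

(i) If the weights are piecewise rational in the past margins, with $s$ pieces of degree $d$, then for fixed $s,d$ and $\gamma<1/(4s)$ the best error lies between $T^{-2sd-o(1)}$ and $O(T^{-2sd+1})$.

(ii) If the weights are a fixed o-minimal function of finitely many linear combinations of past margins, and the error is not bounded below by an inverse power of $T$, then the exponential is definable from that function.

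(iii) For regular functions of a single linear combination, an explicit index decides between AdaBoost's rate and an inverse polynomial lower bound. In the second case, the error is at least $\exp(-O(\log^2T))$ even for $\pm1$-valued weak hypotheses.

## 1 Table of contents

- Section 2: Introduction
- Section 3: Definitions and main results
- Section 4: Proof of Theorem 1 and Corollary 2
- Section 5: Proof of Theorem 3
- Section 6: Proof of Theorem 4
- Section 7: Discussion

## 2 Introduction

Nock & Williamson (2019) designed a proper loss, the Q-loss, whose boosting weights need only $+,-,\times,/,|\cdot|$. Their algorithm, RATBOOST, can therefore run without rounding. Its analysis gives an additive decrease of the loss in each round. AdaBoost's decrease is geometric, and it reaches error $\varepsilon$ in $O(\gamma^{-2}\log(1/\varepsilon))$ rounds (Freund & Schapire, 1997), which is optimal (Freund, 1995).

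Is the difference due to the loss, to the optimizer, or to the arithmetic? One could hope to recover AdaBoost's rate with another rational formula, with square roots, or by adding momentum, restarts or totally corrective steps. We show that, for linear combinations and worst-case weak learners, none of these suffices.

Earlier work on the choice of a loss analyzes specified algorithms. Duffy & Helmbold (1999), the closest in aim, give conditions under which gradient descent on a potential is or is not a booster. Telgarsky (2012) proves rates for coordinate descent on a family containing the exponential and logistic losses. Nock & Mansour (2024) give a booster for very general losses. In online learning, polynomial potentials match exponential weights once their degree is logarithmic in the number of experts (Cesa-Bianchi & Lugosi, 2003). Freund's lower bound does hold for all algorithms, but it is insensitive to how the weights are computed.

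Our lower bounds hold for every algorithm whose weights have a given form. The algorithm need not minimize a loss, may retune all its parameters in each round, and has unlimited computing power to do so.

## 3 Definitions and main results

### 3.1 Setting

A booster receives $m$ examples $(\boldsymbol x_i,y_i)$ with $y_i=\pm1$. In round $t=1,\dots,T$ it submits weights $w_{ti}\ge0$. The weak learner returns $h_t$ with values in $[-1,1]$, whose margins $u_{ti}\doteq y_ih_t(\boldsymbol x_i)$ satisfy

$$\sum_i w_{ti}u_{ti}\ \ge\ \gamma\sum_i w_{ti}. \tag{WLA}$$

The booster finally outputs $H=\sum_t\alpha_th_t$ with arbitrary real coefficients. Its error is the fraction of examples with $y_iH(\boldsymbol x_i)\le0$. The *history* of example $i$ is $\boldsymbol u_{<t,i}\doteq(u_{1i},\dots,u_{t-1,i})$.

For a class $\mathcal C$ of boosters, $\mathrm{err}_T(\mathcal C)$ is the infimum over $\mathcal C$ of the worst-case error, taken over finite samples and weak learners satisfying (WLA). Boosters know $\gamma$ and $T$, and weak learners may remember earlier rounds. We write $\mathrm{err}^{\pm}_T(\mathcal C)$ when hypotheses are restricted to the values $\pm1$.

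### 3.2 Integer arithmetic

Let $s,d\ge1$. A booster is in $\mathcal R(s,d)$ if, in each round, there are real polynomials $P_1,Q_1,\dots,P_s,Q_s$ of total degree at most $d$ such that every weight is either $0$ or equal to $P_l(\boldsymbol u_{<t,i})/Q_l(\boldsymbol u_{<t,i})$ for some $l$, with a nonzero denominator. The polynomials may change in every round, and examples may be assigned to pieces by any rule.

A fixed loop-free program that applies $+,-,\times,/,|\cdot|$ and comparisons to linear combinations of past margins yields such a booster, with $s,d$ depending only on the program. RATBOOST is in $\mathcal R(2,1)$.

**Theorem 1** *Let $0<\gamma<1/4$ and $B\doteq2^{14}s^4T/\gamma$. For all $s,d,T\ge1$,*

$$\frac15\left(\frac{9B^{2d}\ln B}{\gamma}\right)^{-\lfloor(1+4\gamma)s\rfloor}\ \le\ \mathrm{err}_T(\mathcal R(s,d))\ \le\ 3T\left(1+\frac{\gamma^2T}{32sd}\right)^{-2sd}. \tag{1}$$

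*The lower bound uses at most $B^{14sd}$ examples and hypotheses with rational values. In particular, for fixed $s,d$ and $\gamma<1/(4s)$,*

$$T^{-2sd-o(1)}\ \le\ \mathrm{err}_T(\mathcal R(s,d))\ \le\ O(T^{-2sd+1}).$$

Thus, for small edges, the best exponent equals the total degree $2sd$ of the formula, to within one.

**Corollary 2** *Let $0<\gamma<1/4$.*

*(a) Let $\varepsilon\le\gamma$ and $L\doteq\ln(1/\varepsilon)$. Guaranteeing error $\varepsilon$ in $O(L/\gamma^2)$ rounds within $\mathcal R(s,d)$ requires $sd=\Omega(L/\log(L/\gamma))$. It is possible with $s=1$ and $d=O(L)$.*

*(b) Consider prediction with $m\ge B^{14sd}$ experts and losses in $[-1,1]$. If a learner's unnormalized weights have the form $\mathcal R(s,d)$ in each expert's past losses, an adaptive adversary forces regret at least $\gamma T$.*

### 3.3 General tame formulas

Fix a function $W:\mathbb R^k\times\mathbb R^{k'}\to[0,\infty)$. A booster is in $\mathcal L(W)$ if

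$$w_{ti}=W(A_t\boldsymbol u_{<t,i};\boldsymbol\theta_t),$$

where the $k\times(t-1)$ matrix $A_t$ and the parameters $\boldsymbol\theta_t$ are chosen freely in each round. Such a booster may consult $k$ ensembles, unrelated to the one it outputs.

An expansion of the ordered field of reals is *o-minimal* if each subset of $\mathbb R$ that is first-order definable in it, with real parameters, is a finite union of points and intervals (van den Dries, 1998).

**Theorem 3** *Let $0<\gamma<1/4$. For any o-minimal expansion of the real field, the following are equivalent:*

*(a) for some definable $W$, there is no $C$ such that $\mathrm{err}_T(\mathcal L(W))\ge T^{-C}$ for all large $T$;*

*(b) the exponential function on $\mathbb R$ is definable;*

*(c) for some definable $W$, $\mathrm{err}_T(\mathcal L(W))\le e^{-\gamma^2T/2}$ for all $T$.*

Arithmetic, comparisons, fixed real powers and analytic functions restricted to compact boxes generate an o-minimal structure in which the exponential is not definable (van den Dries & Miller, 1996). Every $W$ built from these ingredients is therefore limited to an inverse polynomial rate, even if it is given implicitly by an equation or an optimization problem.

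### 3.4 A criterion for losses

Boosters derived from a margin loss use one ensemble. For a family $\mathcal F$ of functions $\mathbb R\to[0,\infty)$, let $\mathcal E(\mathcal F)$ contain the boosters with

$$w_{ti}=f_t(\theta_t+\langle\boldsymbol a_t,\boldsymbol u_{<t,i}\rangle),$$

where $f_t\in\mathcal F$, $\theta_t$ and $\boldsymbol a_t$ are chosen freely.

Call $\mathcal F$ *regular* if, for some $n$, each $f\in\mathcal F$ comes with a nonempty set $Z_f$ of at most $n$ breakpoints with the following property. On each component of $\mathbb R\setminus Z_f$, either $f\equiv0$, or $f$ is positive and $C^1$ and $f'/f$ is monotone and does not change sign. The *index* of $\mathcal F$ is

$$\kappa\doteq\sup\left\{\frac{|f'(z)|}{f(z)}\cdot\mathrm{dist}(z,Z_f)\ :\ f\in\mathcal F,\ z\notin Z_f,\ f(z)>0\right\},$$

with $\sup\emptyset=0$.

**Theorem 4** *Let $\mathcal F$ be regular and $0<\gamma<1/4$.*

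*(a) If $\kappa=\infty$, then $\mathrm{err}_T(\mathcal E(\mathcal F))\le e^{-\gamma^2T/2}$ for all $T$.*

*(b) If $\kappa<\infty$, there is $C=C(n,\kappa,\gamma)$ such that, for all large $T$,*

$$\mathrm{err}_T(\mathcal E(\mathcal F))\ge T^{-C}\qquad\text{and}\qquad\mathrm{err}^\pm_T(\mathcal E(\mathcal F))\ge e^{-C\ln^2T}.$$

The exponential and logistic weights have infinite index. The Q-loss weight $(1+\max\{0,-z\})/(2+|z|)$ has index $1$. The truncated power $\max\{0,1-z\}^q$, $q>0$, has index $q$.

**Remark:** tempered exponentials with temperature below $1$ are truncated powers, and Nock et al. (2023) obtain an exponential rate with them. Their edge is rescaled by a factor depending on the individual weights. This assumption differs from (WLA), so the two results are compatible.

## 4 Proof of Theorem 1 and Corollary 2

### 4.1 Comments on the range of the weights

The hard sample consists of layers whose sizes decrease geometrically. To put pressure on all layers at once, a booster needs weights of many different orders of magnitude. A rational function of low degree covers a limited range of magnitudes, except on a few examples near its zeros and poles.

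The weak learner concedes those few examples. It is then accurate on the layers that carry the weight and wrong on the others, in proportions that no linear combination can repair. All our lower bounds use this scheme.

We describe weak learners through their margins. Any distinct observations and any labels will do, by setting $h_t(\boldsymbol x_i)\doteq y_iu_{ti}$.

### 4.2 The weak learner

Fix $s\ge1$, $R\ge1$ and $\delta\in(0,1)$, and let

$$\Lambda\doteq\lceil8R/(\gamma\delta)\rceil. \tag{2}$$

The sample has $J>s$ layers, of sizes $m_j=\Lambda^{J-j}m_J$. Hence $m\le2\Lambda^{J-1}m_J$. All examples start *live*. The weak learner may *retire* an example, which then receives margin $1$ in the current and all later rounds.

**Definition 5** *Weights are $(s,R,\delta)$-narrow if the live examples of positive weight can be split into an exceptional set and $s$ possibly empty groups, with numbers $a_1,\dots,a_s>0$, such that:*

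1. *the exceptional set contains at most $\delta m_j$ examples of each layer $j$;*
2. *every example in group $l$ has weight at least $a_l$;*
3. *the total weight of group $l$ within layer $j$ is at most $Ra_lm_j$.*

A *window of ratio $R$* is an interval $[a,Ra]$ with $a>0$. Conditions 2 and 3 hold whenever the weights of each group lie in a window of ratio $R$.

**Lemma 6** *Suppose the weights are $(s,R,\delta)$-narrow. One can retire at most $(s+1)\delta m_j$ examples of each layer $j$, and choose a set $\mathcal A$ of $s$ layers, so that the remaining live examples outside $\mathcal A$ carry at most a fraction $\gamma/4$ of the total weight.*

**Proof** Call the intersection of a group and a layer a cell. Retire the exceptional set and, in each layer $j$, every cell with fewer than $\delta m_j$ examples.

For each group $l$ that still has a cell, let $j(l)$ be the first layer containing one. That cell weighs at least $\delta a_lm_{j(l)}$. The group's cells in later layers weigh at most

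$$Ra_l\sum_{j>j(l)}m_j\ \le\ \frac{2Ra_lm_{j(l)}}{\Lambda}\ \le\ \frac\gamma4\cdot\delta a_lm_{j(l)}.$$

Take any set $\mathcal A$ of $s$ layers containing every $j(l)$, and sum over $l$. ■

We now define the *grid instance* with parameters $s,R$ and an integer $G\ge1$. Let

$$J\doteq\lfloor(1+4\gamma)s\rfloor+1\le2s,\qquad\eta\doteq\frac1{\lceil J/\gamma\rceil},\qquad\delta\doteq\frac1{24(s+1)T}. \tag{3}$$

Let $V_j\doteq\boldsymbol e_j+[-\eta,\eta]^J$, where $\boldsymbol e_j$ is the $j$th basis vector. Divide $V_j$ into $G^J$ equal cubes and let $\Gamma_j$ be the set of their centers. Layer $j$ has $\Lambda^{J-j}$ examples for each point of $\Gamma_j$. We write $\boldsymbol p_i$ for the point attached to example $i$.

In round $t$, given narrow weights, the weak learner applies Lemma 6. It then sets

$$c_{tj}\doteq\begin{cases}(J-s)/(2s)&\text{if }j\in\mathcal A,\\-1/2&\text{otherwise,}\end{cases}\qquad u_{ti}\doteq\langle\boldsymbol c_t,\boldsymbol p_i\rangle\quad\text{for live }i. \tag{4}$$

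The history of a live example is thus a linear function of its point, and the same linear function serves all layers.

**Lemma 7** *If the weights are $(s,R,\delta)$-narrow in every round, this weak learner has rational values in $[-1,1]$ and satisfies (WLA). Every linear combination of its hypotheses has error at least $\Lambda^{1-J}/5$.*

**Proof** We have $|c_{tj}|\le1/2$. A live example in layer $j$ therefore has $|u_{ti}-c_{tj}|\le\eta J/2\le\gamma/2$, so its margin lies in $[-1,1]$. The margin is rational by construction.

Since $J-s>4\gamma s$, live examples in $\mathcal A$ have margin at least $3\gamma/2$, as do retired examples. By Lemma 6, the weighted mean margin is at least

$$\frac{3\gamma}2\left(1-\frac\gamma4\right)-\frac\gamma4\ \ge\ \gamma.$$

Now fix $\boldsymbol\alpha$ and let $\boldsymbol c\doteq\sum_t\alpha_t\boldsymbol c_t$. The coordinates of each $\boldsymbol c_t$ sum to zero, so $c_j\le0$ for some $j$. As $\Gamma_j$ is symmetric about $\boldsymbol e_j$, at least half of its points satisfy $\langle\boldsymbol c,\boldsymbol p\rangle\le0$.

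At most a fraction $T(s+1)\delta=1/24$ of layer $j$ was retired. At least $11m_j/24$ examples are therefore misclassified. The claim follows from $m_j\ge m_J$ and $m\le2\Lambda^{J-1}m_J$. ■

### 4.3 Detailed proof of the lower bound

We first compare grids with volumes. Suppose a measurable set $E\subseteq V_j$ meets every axis-parallel line in at most $N$ intervals, counting points as intervals. Then

$$\frac{|E\cap\Gamma_j|}{|\Gamma_j|}\ \le\ \frac{\mathrm{vol}(E)}{\mathrm{vol}(V_j)}+\frac{NJ}G. \tag{5}$$

Indeed, in one dimension the grid measure and the uniform measure of an interval differ by at most $1/G$. Replacing one measure by the other, one coordinate at a time, gives (5).

For a polynomial $P$ on $\mathbb R^J$, let $\|P\|\doteq\max_{[-1,2]^J}|P|$. Let $K\doteq17J/\eta$.

**Lemma 8** *Let $0<\tau<1$ and $G\ge dJ/\tau$. For any nonzero $P$ of degree at most $d$, any $j$ and any $v\ge\tau$, the fraction of $\Gamma_j$ on which $|P|<v^d\|P\|$ is at most $Kv$.*

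**Proof** We use the inequality of Brudnyi & Ganzburg (1973): if $E$ is a measurable subset of a convex body $V\subset\mathbb R^J$ with relative volume $\lambda>0$, then

$$\sup_V|P|\le(4J/\lambda)^d\sup_E|P|.$$

Dilating $V_j$ about its center by the factor $2/\eta$ covers $[-1,2]^J$. A univariate polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^d$ for $|z|\ge1$, by Chebyshev's extremal inequality. Applying this along lines through the center gives $\|P\|\le(4/\eta)^d\sup_{V_j}|P|$.

Take $E\doteq\{\boldsymbol p\in V_j:|P(\boldsymbol p)|<v^d\|P\|\}$. The two inequalities give $\lambda\le16Jv/\eta$. A line meets $E$ in at most $d$ intervals, so (5) adds at most $dJ/G\le v$. ■

Consider a booster in $\mathcal R(s,d)$. We use the grid instance with

$$\tau\doteq\frac\delta{2sK},\qquad G\doteq\lceil dJ/\tau\rceil,\qquad R\doteq\tau^{1-2d}\bigl(1+K\ln(1/\tau)\bigr),$$

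and check that its weights are narrow in every round.

By (4), on live examples $P_l$ and $Q_l$ become polynomials of degree at most $d$ in $\boldsymbol p$. We keep the same names for them. If either one is identically zero, piece $l$ gives no live example a positive weight, and we discard it.

Declare a live example of positive weight exceptional if one of the remaining polynomials $P$ has $|P(\boldsymbol p_i)|<\tau^d\|P\|$. By Lemma 8, this concerns a fraction at most $2sK\tau=\delta$ of each layer.

Group the other live examples of positive weight by their piece, and let $a_l\doteq\tau^d\|P_l\|/\|Q_l\|$. With $Y\doteq(|Q_l|/\|Q_l\|)^{1/d}$, every example in group $l$ satisfies

$$a_l\ \le\ w_{ti}\ \le\ a_l\tau^{-d}Y(\boldsymbol p_i)^{-d}\ \le\ a_l\tau^{1-2d}\,Y(\boldsymbol p_i)^{-1}.$$

For $\boldsymbol p$ uniform on $\Gamma_j$, Lemma 8 gives

$$\mathbb E\bigl[Y^{-1}\mathbf 1_{Y\ge\tau}\bigr]\ \le\ 1+\int_1^{1/\tau}\Pr[Y<1/z]\,\mathrm dz\ \le\ 1+K\ln(1/\tau).$$

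The weights are therefore $(s,R,\delta)$-narrow.

It remains to compute $\Lambda$. We have $K\le136s^2/\gamma$, hence $1/\tau=48s(s+1)KT\le B$. Substituting $\delta=2sK\tau$ in (2) yields

$$\Lambda\ \le\ 1+\frac8\gamma\,\tau^{-2d}\ln(1/\tau)\ \le\ \frac{9B^{2d}\ln B}\gamma.$$

Lemma 7 gives the lower bound in (1). Finally, $\Lambda\le B^{4d}$, $G\le B^{3d}$ and $J\le2s$, so

$$m\le2\Lambda^{J-1}G^J\le B^{14sd},\qquad\mathrm{err}_T(\mathcal R(s,d))\ge B^{-8sd}. \tag{6}$$

### 4.4 Detailed proof of the upper bound

Let $D\doteq16d/\gamma$, $\ell\doteq\gamma T/(2s)$, and

$$g(z)\doteq\left(\frac{\ell+D-z}{z+D}\right)^d,\qquad\rho\doteq\frac{g(0)}{g(\ell)}=\left(1+\frac\ell D\right)^{2d},\qquad\beta\doteq\rho^{-s}.$$

For $l=0,\dots,s-1$ and $z\in[l\ell,(l+1)\ell]$, let $f(z)\doteq\rho^{-l}g(z-l\ell)/g(0)$. Extend $f$ by $1$ for $z<0$ and by $\beta$ for $z>s\ell$. Then $f$ is continuous and nonincreasing, and $\ln f$ is Lipschitz with constant $2d/D=\gamma/8$.

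The booster tracks

$$z_{ti}\doteq\frac{\gamma(T-t)}2+\sum_{r\le t}u_{ri}.$$

It sets $w_{ti}\doteq f(z_{t-1,i})$ when $z_{t-1,i}\in[0,s\ell]$, and $w_{ti}\doteq0$ otherwise. It outputs $\sum_th_t$. This booster is in $\mathcal R(s,d)$.

Define the potential $\Phi(z)\doteq\int_{\max\{z,0\}}^\infty(f-\beta)$. For $|v|\le3/2$ we have

$$|f(z+v)-f(z)|\le(e^{3\gamma/16}-1)f(z)\le\gamma f(z)/4.$$

Hence, for $z\ge0$ and $|\Delta|\le3/2$,

$$\Phi(z+\Delta)\ \le\ \int_{z+\Delta}^\infty(f-\beta)\ \le\ \Phi(z)-(f(z)-\beta)\Delta+\frac\gamma2f(z). \tag{7}$$

We claim that, for every example,

$$\Phi(z_{ti})-\Phi(z_{t-1,i})\ \le\ -w_{ti}(u_{ti}-\gamma)+\beta. \tag{8}$$

**Case 1:** $0\le z_{t-1,i}\le s\ell$. Apply (7) with $\Delta=u_{ti}-\gamma/2\le1$.

**Case 2:** $z_{t-1,i}>s\ell$. The weight is zero, and (7) bounds the increase by $\gamma\beta/2$.

**Case 3:** $z_{t-1,i}<0$. The weight is zero, and $\Phi$ is already at its maximum.

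Initially $\Phi(z_{0i})=\Phi(s\ell)=0$. By (8) and (WLA), the mean of $\Phi(z_{Ti})$ is at most $\beta T$. A misclassified example has $z_{Ti}\le0$, so its potential is $\Phi(0)\ge e^{-\gamma/8}-\beta$.

If $\beta\le1/3$, this potential is at least $1/3$, and the error is at most $3\beta T$. If $\beta>1/3$, the same bound is trivial. Since $\ell/D=\gamma^2T/(32sd)$, we obtain the upper bound in (1) (end of the proof of Theorem 1). ■

**Remark:** the potential argument is the one used in drifting games (Freund, 1995; Schapire, 2001). Each piece combines a zero, as in polynomial potentials (Cesa-Bianchi & Lugosi, 2003), with a pole, as in Audibert & Bubeck (2009). The lower bound shows that, for small edges, no other use of the same degrees improves the exponent by more than one.

### 4.5 Proof of Corollary 2

For (a), inequality (6) gives $sd\ge L/(8\ln B)$. Either $s\ge L$, or $\ln B=O(\log(L/\gamma))$, and the lower bound follows in both cases. Conversely, $s=1$ and $T=\lceil32d/\gamma^2\rceil$ give error at most $3T\cdot4^{-d}$. Since $\varepsilon\le\gamma$, this is at most $\varepsilon$ for some $d=O(L)$.

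For (b), treat the examples of Section 4.3 as experts with losses $u_{ti}$, and give any additional experts loss $1$. By (WLA), the learner's total loss is at least $\gamma T$. Lemma 7 with all $\alpha_t=1$ provides an expert with total loss at most $0$. ■

## 5 Proof of Theorem 3

AdaBoost gives (b) $\Rightarrow$ (c), and (c) $\Rightarrow$ (a) is immediate. We assume that the exponential is not definable and refute (a). We use three results on o-minimal expansions of the real field.

**(F) Uniform finiteness** (van den Dries, 1998). In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

**(G) Growth dichotomy** (Miller, 1994). If the exponential is not definable, the structure is polynomially bounded: every definable function $\mathbb R\to\mathbb R$ is $O(z^N)$ at $+\infty$ for some $N$.

**(P) Preparation** (van den Dries & Speissegger, 2002). In a polynomially bounded structure, let $F(\boldsymbol v,z)$ be definable, with $z$ scalar. Its domain is covered by finitely many definable sets, on each of which

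$$F(\boldsymbol v,z)=|z-\varphi(\boldsymbol v)|^\lambda\,b(\boldsymbol v)\,U(\boldsymbol v,z),\qquad1/2\le U\le2.$$

Here $\varphi$ and $b$ are definable, and $\lambda$ is a real number for which $z\mapsto z^\lambda$ is definable on $(0,\infty)$.

**Lemma 9** *In a polynomially bounded structure, let $F(\boldsymbol z;\boldsymbol\theta)$ be definable, with $\boldsymbol z\in\mathbb R^k$. There are $s,r$ with the following property. For every $\boldsymbol\theta$ and $0<\tau\le1/2$, there are $s$ windows of ratio $\tau^{-r}$ such that, outside a subset of $[-2,2]^k$ of volume at most $r\tau$, the value $|F(\boldsymbol z;\boldsymbol\theta)|$ on that cube is zero or lies in one of the windows.*

**Proof** We use induction on $k$, the case $k=0$ being trivial. Apply (P) with $z$ the last coordinate of $\boldsymbol z$, and with $\boldsymbol v$ the other coordinates together with $\boldsymbol\theta$.

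For each of the finitely many functions $\varphi$, discard the points where $|z-\varphi(\boldsymbol v)|<\tau$. This removes volume $O(\tau)$. At the remaining points,

$$\frac\tau5(1+|\varphi|)\ \le\ |z-\varphi|\ \le\ 2(1+|\varphi|).$$

For the left inequality, use $|z-\varphi|\ge\tau$ when $|\varphi|\le4$, and $|z-\varphi|\ge|\varphi|-2$ otherwise.

Thus $|F|$ is within a factor $2(5/\tau)^{|\lambda|}$ of one of the finitely many definable functions $(1+|\varphi|)^\lambda|b|$. These do not involve $z$. Apply the induction hypothesis to each of them, take the union of their exceptional sets, and widen their windows by the above factor on both sides. Since $\tau\le1/2$, all constants are absorbed by increasing $r$. ■

Fix a definable $W$. Apply Lemma 9 to

$$F(\boldsymbol z;M,\boldsymbol\theta)\doteq W(M\boldsymbol z;\boldsymbol\theta),$$

where the $k\times k$ matrix $M$ is an additional parameter. We obtain $s,r$ depending only on $W$, and we may assume $s\ge k$. The order matters here: $s$ is fixed before the dimension $J$ is chosen by (3).

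Use the grid instance with $R\doteq\tau^{-r}$ and $G\doteq\lceil1/\tau\rceil$, for a $\tau$ chosen below. By (4), the weights of live examples are $W(A\boldsymbol p_i;\boldsymbol\theta)$ for some $k\times J$ matrix $A$. Since $J>k$, we can write $A=MO$, where $O$ has $k$ orthonormal rows. The weights are then $F(O\boldsymbol p_i;M,\boldsymbol\theta)$.

Take the windows of Lemma 9. Let $E_j$ be the set of $\boldsymbol p\in V_j$ whose weight is positive and outside all windows. Every point of $V_j$ has Euclidean norm at most $2$. Completing $O$ to an orthogonal matrix therefore shows that

$$\mathrm{vol}(E_j)\le4^{J-k}r\tau.$$

The sets $E_j$ belong to a single definable family, whose parameters are $A$, $\boldsymbol\theta$ and the endpoints of the windows. This family does not depend on $T$. By (F) and (5), $E_j$ contains a fraction at most $C_0\tau$ of $\Gamma_j$, where $C_0\ge1$ depends only on $W$ and $\gamma$.

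Choose $\tau\doteq\delta/C_0$, which is of order $1/T$. The weights are then $(s,R,\delta)$-narrow in every round, and $\Lambda=O(T^{r+1})$. Lemma 7 gives

$$\mathrm{err}_T(\mathcal L(W))=\Omega\bigl(T^{-(r+1)(J-1)}\bigr),$$

which refutes (a) (end of the proof of Theorem 3). ■

## 6 Proof of Theorem 4

### 6.1 Infinite index

We show that $\mathcal F$ contains arbitrarily long stretches that are nearly exponential. Let $a\doteq\operatorname{artanh}\gamma$ and $N\doteq2aT$, and fix $\xi>0$. Write $q\doteq|f'/f|$. Since $\kappa=\infty$, there are $f\in\mathcal F$ and $z$ with

$$q(z)\cdot\mathrm{dist}(z,Z_f)>N(1+\xi)/\xi. \tag{9}$$

Consider the half-open segment of length $\mathrm{dist}(z,Z_f)$ that starts at $z$ and runs in a direction along which $q$ is nondecreasing. It is covered by the intervals on which $q\in[q_l,(1+\xi)q_l)$, where $q_l\doteq(1+\xi)^lq(z)$ and $l\ge0$.

One of these intervals has length greater than $N/q_l$. Otherwise their total length would be at most $N(1+\xi)/(\xi q(z))$, contradicting (9).

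Let $z_0$ be the midpoint of that interval. For a suitable sign $\sigma$,

$$\left|\ln\frac{f(z_0+\sigma v/q_l)}{f(z_0)}+v\right|\le\xi aT\qquad\text{for all }|v|\le aT.$$

The booster uses the weight $f(z_0+\sigma v_{ti}/q_l)$, where $v_{ti}\doteq a\sum_{r<t}u_{ri}$, and outputs $\sum_th_t$. Its weights are proportional to $e^{-v_{ti}}$ up to factors $e^{\pm\xi aT}$. Each hypothesis therefore has edge at least $\gamma'$ for the exact exponential weights, where $\gamma'\to\gamma$ as $\xi\to0$, uniformly over samples and weak learners.

We conclude as for AdaBoost. Since $e^{-au}\le\cosh a-u\sinh a$ on $[-1,1]$, the error is at most $(\cosh a-\gamma'\sinh a)^T$. The base tends to $\sqrt{1-\gamma^2}<e^{-\gamma^2/2}$, so a small enough $\xi$ proves (a).

### 6.2 Finite index, real-valued hypotheses

**Lemma 10** *Suppose $\kappa<\infty$, and let $f\in\mathcal F$ and $X\subseteq\mathbb R$. Assume that, for each $\zeta\in Z_f$, the nonzero values of $|z-\zeta|$ on $X$ lie in $q$ windows of ratio $\rho$. Then the nonzero values of $f$ on $X$ lie in $n(2q+1)$ windows of ratio $\rho^\kappa$.*

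**Proof** The breakpoints themselves contribute at most $n$ values. Classify the other points of $X$ by a nearest breakpoint $\zeta$, by the side of $\zeta$ on which they lie, and by a window containing $|z-\zeta|$. There are at most $2nq$ classes.

Between two points of a class, either $f$ vanishes identically or $|(\ln f)'(z)|\le\kappa/|z-\zeta|$. In the second case, integration shows that their values differ by a factor at most $\rho^\kappa$. ■

Use the grid instance with

$$s\doteq3n,\qquad\tau\doteq\delta/(nK),\qquad G\doteq\lceil J/\tau\rceil,\qquad R\doteq\tau^{-\kappa}.$$

On live examples, the argument $z$ of $f_t$ is affine in $\boldsymbol p$. Apply Lemma 8 with $d=1$ to each polynomial $z-\zeta$ that is not identically zero. Outside a fraction $nK\tau=\delta$ of each layer, each such $|z-\zeta|$ lies in one window of ratio $1/\tau$, common to all layers.

By Lemma 10, the weights are $(s,R,\delta)$-narrow. Lemma 7 gives the first bound in (b).

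### 6.3 Finite index, binary hypotheses

On the discrete cube, an affine function can take values of very different magnitudes with substantial probability. We show that only logarithmically many magnitudes matter. The argument uses maximal dissociated sets, as in the inverse Littlewood–Offord theory of Tao & Vu (2009).

Let $D\doteq\lceil3\ln T/\ln(4/3)\rceil$, and assume $T\ge\max\{5,4D+1\}$.

**Lemma 11** *Let $S(\boldsymbol u)\doteq\theta+\sum_{i\le t}a_iu_i$ on $\{\pm1\}^t$, with $t\le T$. There are $4D+1$ windows of ratio $T^4$ with the following property. Under every product distribution whose coordinate probabilities lie in $[1/4,3/4]$, with probability at least $1-T^{-3}$, $|S|$ is zero or lies in one of the windows.*

**Proof** For $I\subseteq\{1,\dots,t\}$, let $\mathrm{sep}(I)$ be the minimum of $|\sum_{i\in I}\sigma_ia_i|$ over nonzero $\boldsymbol\sigma\in\{-1,0,1\}^I$, with $\mathrm{sep}(\emptyset)=\infty$. Let $r_*\doteq\max_{|I|=D}\mathrm{sep}(I)$, or $r_*\doteq0$ if $t<D$.

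*Small values.* Suppose $r_*>0$ and take $I$ attaining it. Once the coordinates outside $I$ are fixed, the $2^D$ values of $S$ are at least $2r_*$ apart. At most one has $|S|<r_*$, so

$$\Pr[|S|<r_*]\le(3/4)^D\le T^{-3}.$$

We use one window for $[r_*,T^4r_*]$.

*Large values.* Cover the values of $|S|$ exceeding $T^4r_*$ greedily, from the smallest upward, with windows of ratio $T^2$. Suppose that more than $4D$ windows are needed. Then there are $q\doteq4D+1\le T$ values $S_1,\dots,S_q$ of $S$ with

$$|S_1|>T^4r_*,\qquad|S_{l+1}|\ge T^2|S_l|.$$

Let $r\doteq|S_1|/T^4>r_*$, and choose an inclusion-maximal $I$ with $\mathrm{sep}(I)\ge r$. Then $|I|<D$. By maximality, every $a_i$ is within $r$ of a $\{-1,0,1\}$-combination of $(a_k)_{k\in I}$. Each value of $S$ is therefore within $Tr$ of a number $\theta+\sum_{k\in I}n_ka_k$, with integers $|n_k|\le T$.

Consider the $T^q$ sums $\sum_le_lS_l$, with $e_l\in\{0,\dots,T-1\}$. Looking at the largest index at which two coefficient sequences differ shows that these sums are at least $|S_1|/2$ apart.

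Each sum is within $T^3r=|S_1|/T$ of an integer combination of $\theta$ and $(a_k)_{k\in I}$, with coefficients bounded by $T^3$ in absolute value. As $2/T<1/2$, different sums require different combinations. Thus

$$T^{4D+1}\le(2T^3+1)^D\le T^{4D},$$

a contradiction (end of the proof of Lemma 11). ■

We now build a binary instance. Let

$$s\doteq n(8D+3),\qquad J\doteq2s,\qquad R\doteq T^{4\kappa},\qquad\delta\doteq T^{-2},$$

with $\Lambda$ as in (2). Take $T$ large enough that $T\ge n$ and $T(s+1)\delta\le1/24$.

Layer $j$ has $\Lambda^{J-j}$ examples for each string $\boldsymbol\omega\in\{1,2,3,4\}^T$. Let $\chi(1)\doteq-1$ and $\chi(2)=\chi(3)=\chi(4)\doteq1$. In round $t$, the weak learner applies Lemma 6, sets $c_{tj}\doteq1$ for $j\in\mathcal A$ and $c_{tj}\doteq-1$ otherwise, and gives live examples of layer $j$ the margin $c_{tj}\chi(\omega_t)$.

*The weights are narrow.* For a uniformly chosen example in layer $j$, the vector $(c_{rj}\chi(\omega_r))_{r<t}$ has a product distribution of the kind allowed in Lemma 11. It equals the example's history whenever the example is live. Apply Lemma 11 to $z-\zeta$ for each breakpoint $\zeta$, and then apply Lemma 10. Apart from a fraction $nT^{-3}\le\delta$ of each layer, the positive live weights lie in $s$ windows of ratio $R$. We form the groups and the exceptional set according to weight values alone.

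*(WLA) holds.* By induction, the weight and retirement status of an example in round $t$ depend only on its layer and on $\omega_1,\dots,\omega_{t-1}$. Averaging over $\omega_t$, the weighted mean margin of the live examples in $\mathcal A$ is $1/2\ge3\gamma/2$. The computation in Lemma 7 then applies.

*The error is large.* Fix $\boldsymbol\alpha$. Since $\sum_jc_{tj}=0$ for each $t$, there is a layer $j$ in which $\sum_t\alpha_tc_{tj}\chi(\omega_t)$ has nonpositive mean. Let $X$ be this sum minus its mean.

The variable $\chi(\omega_t)$ has kurtosis $7/3$, so independence gives $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality yields $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. Since $X$ is centered, Cauchy–Schwarz yields

$$(\mathbb E|X|/2)^2\le\mathbb EX^2\cdot\Pr[X\le0].$$

Hence $\Pr[X\le0]\ge1/12$, which also holds when $X\equiv0$.

At most $1/24$ of the layer was retired, so at least $1/24$ of it is misclassified. The error is at least $\Lambda^{1-J}/48$. As $J=O(\ln T)$ and $\Lambda=T^{O(1)}$, this is the second bound in (b) (end of the proof of Theorem 4). ■

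## 7 Discussion

Our lower bounds have three restrictions worth stating.

- **The complexity of the formula is bounded.** The recursion $w\leftarrow w\cdot(1-\gamma u/2)$ is exact and gives an exponential rate, but its degree grows with every round. Corollary 2 shows that growth of the degree or of the number of pieces is necessary.
- **The output is a linear combination.** Martingale boosting (Long & Servedio, 2005) uses two nonzero weight values per call and converges faster than any inverse power, but it outputs a branching program.
- **The weak learner is adversarial.** It need only satisfy (WLA). The bounds concern worst-case guarantees and are consistent with good behavior on particular data.

Two gaps remain. For $\gamma<1/(4s)$, we have not determined where the exponent of $\mathcal R(s,d)$ lies between $2sd-1$ and $2sd$. For binary hypotheses, we have treated only a single ensemble, and we do not know whether $\exp(-O(\log^2T))$ can be improved to an inverse power of $T$.
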